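\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for a Push-Pull Algorithm With Multiple Local Constraints Over Time-Varying Unbalanced Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the push-pull algorithm of Liu, Yu, Wen, and Zheng for minimizing a sum of $N$ convex functions under nonidentical local constraints on time-varying unbalanced digraphs. A short, self-contained proof is given of their convergence theorem and their rate theorem. Its key is a single residual, whose square is dissipated by the iteration and which bounds the consensus, feasibility, and tracking errors together. Like the original, the proof uses a constraint regularity inequality. The original treats this inequality as automatic. A counterexample shows that it is not, and that both theorems are false without it.
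\end{abstract}

\begin{IEEEkeywords}
Convex optimization, push-pull algorithm, time-varying digraphs, constraint regularity.
\end{IEEEkeywords}

\section{Introduction}

In distributed optimization, agents minimize the sum of their private costs by exchanging data with their neighbors. The analysis is delicate when the links are directed and time-varying and each agent has its own constraints, because the local projections work against agreement.

Projected methods on balanced graphs were analyzed in \cite{NOP}. For unconstrained problems, unbalanced graphs were handled by push-sum in \cite{NO,NOS} and by push-pull in \cite{Pu,SXK,NNN}. Mai and Abed \cite{MA} treated nonidentical constraint sets on a fixed unbalanced graph under a regularity assumption. Building on their analysis, Liu, Yu, Wen, and Zheng \cite{LYWZ} gave a push-pull algorithm for nonidentical set and inequality constraints on time-varying graphs, with a convergence theorem and a rate theorem.\footnote{All statements about \cite{LYWZ} refer to its arXiv text. The later journal version has not been examined.} The subsequent projected push-pull method of \cite{Akgun} converges linearly, but it requires strongly convex costs and a common constraint set. We know of no other proof of the theorems of \cite{LYWZ}.

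The proof in \cite{LYWZ} regards the constraint steps as perturbations of a linear consensus iteration. Their effect is recorded in five convolution sequences, which are then added to the Lyapunov function with tuned coefficients. This paper avoids that construction. Averaging lowers the squared distance to a solution by exactly the variance of the averaged points. That term is discarded in \cite{MA,LYWZ}. If it is kept, the descent inequality itself controls the disagreement. For consensus problems without an objective function, this use of the variance, together with weights propagated backward in time, is due to Touri \cite{Touri} and to Nedi\'c and Liu \cite{NL}. Here it is combined with the constraint steps into one residual that also controls gradient tracking. Table~\ref{tab} compares the two proofs.

\begin{table}[h]
\centering
\caption{Ingredients of the Two Proofs}\label{tab}
\begin{tabular}{|l|l|l|}
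\hline
 & \cite{LYWZ} & This paper\\
\hline\hline
Consensus & perturbed consensus estimate & triangle inequality along a path\\
Matrix products & two quoted ergodicity theorems & lower bounds on entries\\
Lyapunov function & squared distances and five auxiliary sequences & squared distances\\
Closing the estimate & tuned coefficients and two sequence lemmas & Cauchy--Schwarz inequality\\
Rate & separate computation & same estimate\\
\hline
\end{tabular}
\end{table}

The contributions are as follows. First, both theorems of \cite{LYWZ} are derived from one estimate, for the same algorithm and the same range of step-sizes. Second, their hypotheses are corrected. The original proof relies on a regularity inequality, stated without proof as \cite[Proposition~1]{LYWZ} and attributed there to compactness. We show that compactness does not imply it and that both theorems can fail without it, so it is listed here as an assumption. Third, we prove that even without this inequality the states reach consensus and approach the solution set.

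Section~\ref{sec:pre} collects the preliminaries and Section~\ref{sec:main} states the results. The theorems are proved in Section~\ref{sec:proof}, the counterexample is given in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes. The Appendix proves the intermediate results.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean, $[x]_i$ is the $i$-th entry of $x$, $\mathbf 1$ is the all-ones vector, and $g^+=\max\{g,0\}$. A vector is stochastic if its entries are nonnegative and sum to one. The projection $P_Y$ onto a nonempty closed convex set $Y$ satisfies the standard inequality (see, e.g., \cite{NOP})
\begin{equation}\label{proj}
\|P_Y(v)-u\|^2\le\|v-u\|^2-\|P_Y(v)-v\|^2,\qquad u\in Y.
\end{equation}

\subsection{Graph Theory}

At time $t=0,1,\dots$, the nodes $1,\dots,N$ form a digraph $\mathcal G(t)$ with edge set $\mathcal E(t)$. Node $i$ receives from node $j$ when $(i,j)\in\mathcal E(t)$, and all self-loops are present. The sequence is \emph{uniformly jointly strongly connected} if, for some integer $H\ge1$, the union of any $H$ consecutive graphs is strongly connected.

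The weight matrix $A(t)$ is row stochastic and $B(t)$ is column stochastic. Their $(i,j)$ entries are at least a fixed $a>0$ when $(i,j)\in\mathcal E(t)$, and are zero otherwise. The degree-based weights of \cite{LYWZ} satisfy this with $a=1/N$. For $l\ge t$, put $A(l:t)=A(l-1)\cdots A(t)$, with $A(t:t)=I$, and define $B(l:t)$ likewise.

\subsection{Useful Lemmas}

The next two facts are standard, and the second is due to Polyak \cite{Polyak}. Their proofs are included for completeness.

\begin{lemma}\label{lem:graph}
Let $\{\mathcal G(t)\}$ be uniformly jointly strongly connected, and put $K=NH$ and $\theta=a^K/N$.
\begin{enumerate}
\item[(a)] For all $i,j,t$, there is a chain $j=i_0,i_1,\dots,i_K=i$ with $(i_{m+1},i_m)\in\mathcal E(t+m)$ for $0\le m<K$. Hence every entry of $A(t+K:t)$ and $B(t+K:t)$ is at least $\theta$.
\item[(b)] For $l\ge t$, every entry of the stochastic vectors $\frac1N\mathbf 1^TA(l:t)$ and $\frac1NB(l:t)\mathbf 1$ is at least $\theta$.
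\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Because of the self-loops, the set of nodes reached from $j$ never shrinks. Until it contains all nodes, it grows at least once in every $H$ steps.

(b) If $l-t\le K$, the diagonal entries of both products are at least $a^K$. Otherwise, the first vector is a convex combination of the rows of $A(t+K:t)$, and the second is a convex combination of the columns of $B(l:l-K)$.
\end{IEEEproof}

\begin{lemma}\label{lem:polyak}
Let $Y$ be closed and convex, let $g$ be convex and differentiable, and let $u\in Y$ satisfy $g(u)\le0$. Given $v$, put $k=g(v)\nabla g(v)/\|\nabla g(v)\|^2$ if $g(v)>0$, and $k=0$ otherwise. Then, for $0<\beta<2$, the point $x=P_Y(v-\beta k)$ satisfies
\[
\|x-u\|^2\le\|v-u\|^2-\beta(2-\beta)\|k\|^2-\|x-v+\beta k\|^2 .
\]
\end{lemma}

\begin{IEEEproof}
If $g(v)>0$, convexity gives $\nabla g(v)^T(v-u)\ge g(v)>0$. So $k$ is well defined, and $k^T(v-u)\ge\|k\|^2$ in both cases. Apply \eqref{proj} to $v-\beta k$ and expand $\|v-\beta k-u\|^2$.
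\end{IEEEproof}

\section{Main Results}\label{sec:main}

\subsection{Problem Formulation}

Given convex functions $f_i,g_i:\mathbb R^n\to\mathbb R$ and closed convex sets $X_i\subseteq\mathbb R^n$, consider
\begin{equation}\label{prob}
\min\ f(x)=\sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ x\in X_i,\ \ i=1,\dots,N.
\end{equation}
Write $X_0$ for the feasible set, $X^*$ for the solution set, and $f^*$ for the optimal value. Put $X=\bigcap_iX_i$ and $U=\conv\big(\bigcup_iX_i\big)$.

\begin{assumption}\label{a1}
Some point $\hat x$ in the relative interior of $X$ satisfies $g_i(\hat x)<0$ for every $i$.
\end{assumption}

\subsection{Algorithm Description}

The algorithm of \cite{LYWZ} starts from arbitrary $x_i(0)$ and from $y_i(0)=\alpha(0)\nabla f_i(x_i(0))$, and iterates
\begin{subequations}\label{alg}
\begin{align}
v_i(t)&=z_i(t)-y_i(t),\qquad z_i(t)=\sum_jA_{ij}(t)x_j(t),\\
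x_i(t+1)&=P_{X_i}\big(v_i(t)-\beta k_i(t)\big),\\
y_i(t+1)&=\sum_jB_{ij}(t)y_j(t)+\alpha(t+1)\nabla f_i(x_i(t+1))-\alpha(t)\nabla f_i(x_i(t)).\label{algy}
\end{align}
\end{subequations}
Here $0<\beta<2$, and $k_i(t)$ is the vector $k$ of Lemma~\ref{lem:polyak} for $g=g_i$ and $v=v_i(t)$. The step-sizes $\alpha(t)$ are positive and nonincreasing. For convergence of the states they must also satisfy
\begin{equation}\label{step}
\sum_{t=0}^\infty\alpha(t)=\infty,\qquad\sum_{t=0}^\infty\alpha^2(t)<\infty.
\end{equation}

\subsection{Main Theorems}

Assumptions~\ref{a1}--\ref{a4} are those of \cite{LYWZ}, and Assumption~\ref{a5} is its Proposition~1.

\begin{assumption}\label{a2}
Each $f_i$ has an $L$-Lipschitz gradient, and each $g_i$ is continuously differentiable.
\end{assumption}

\begin{assumption}\label{a3}
Each $X_i$ is compact.
\end{assumption}

\begin{assumption}\label{a4}
$\{\mathcal G(t)\}$ is uniformly jointly strongly connected.
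\end{assumption}

\begin{assumption}\label{a5}
For some constant $R$ and all $x\in U$,
\[
\dist(x,X_0)\le R\,\psi(x),\qquad\text{where }\ \psi(x)=\max_i\max\{\dist(x,X_i),\,g_i^+(x)\}.
\]
\end{assumption}

All states lie in the compact set $U_0=\conv(U\cup\{x_1(0),\dots,x_N(0)\})$. Let $M$ bound every $\|\nabla f_i\|$ on $U_0$.

\begin{theorem}\label{thm1}
Under Assumptions~\ref{a1}--\ref{a5} and \eqref{step}, there is $s^*\in X^*$ such that the states of \eqref{alg} satisfy $\lim_{t\to\infty}x_i(t)=s^*$ for every $i$.
\end{theorem}

For the rate, let $\bar x(t)$ be any convex combination of $x_1(t),\dots,x_N(t)$, such as the weighted average used in \cite{LYWZ}. Put
\[
s(t)=P_{X_0}(\bar x(t)),\qquad
\tilde x_i(t)=\frac{\sum_{l=0}^t\alpha(l)x_i(l)}{\sum_{l=0}^t\alpha(l)},\qquad
\tilde s(t)=\frac{\sum_{l=0}^t\alpha(l)s(l)}{\sum_{l=0}^t\alpha(l)} .
\]

\begin{theorem}\label{thm2}
Under Assumptions~\ref{a1}--\ref{a5}, there is a constant $C_0$ such that, for all $i$ and $t$,
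\begin{align}
\|\tilde x_i(t)-\tilde s(t)\|+f(\tilde s(t))-f^*&\le\Lambda(t):=C_0\,\frac{1+\sum_{l=0}^t\alpha^2(l)}{\sum_{l=0}^t\alpha(l)},\label{rate1}\\
|f(\tilde x_i(t))-f^*|&\le(NM+1)\Lambda(t).\label{rate2}
\end{align}
\end{theorem}

These are Theorems~1 and~2 of \cite{LYWZ}, the latter with $H_1=1$ and $H_2=H_3=C_0$. Theorem~\ref{thm2} does not need \eqref{step}, so it also covers $\alpha(t)=1/\sqrt{t+1}$, for which $\Lambda(t)=\mathcal O(\ln t/\sqrt t)$. The following proposition explains the role of Assumption~\ref{a5}. It is not used in proving the theorems.

\begin{proposition}\label{prop}
Suppose only Assumptions~\ref{a1}--\ref{a4} and \eqref{step}.
\begin{enumerate}
\item[(a)] The states need not converge, and \eqref{rate2} may fail for every $C_0$.
\item[(b)] Nevertheless, $\min_{u\in X^*}\sum_i\|x_i(t)-u\|^2\to0$. In particular, the conclusion of Theorem~\ref{thm1} holds if \eqref{prob} has a unique solution.
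\end{enumerate}
\end{proposition}

\begin{remark}
Assumption~\ref{a5} follows from Assumptions~\ref{a1}--\ref{a3} when some point of $X$ lies in the relative interior of every nonpolyhedral $X_i$. This includes boxes, as in the simulations of \cite{LYWZ}. Indeed, under this condition $\dist(x,X)$ is at most a constant times $\max_i\dist(x,X_i)$ on each bounded set \cite[Corollary~3]{BBL}. For $x\in U$, put $p=P_X(x)$, $\gamma=\max_ig_i^+(p)$, and $\sigma=-\max_ig_i(\hat x)$. Since the $g_i$ are Lipschitz on $U$, both $\|x-p\|$ and $\gamma$ are $\mathcal O(\psi(x))$. The point $(\sigma p+\gamma\hat x)/(\sigma+\gamma)$ is feasible and lies within $\gamma\diam(U)/\sigma$ of $p$.
\end{remark}

\section{Proofs of Main Theorems}\label{sec:proof}

\subsection{Road Map for Proofs of Main Theorems}

The argument is built on the residual
\begin{equation}\label{res}
D_i(t)=\max_{j:\,(i,j)\in\mathcal E(t)}\|x_i(t+1)-x_j(t)\|+g_i^+(x_i(t+1)),\qquad D(t)=\max_iD_i(t).
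\end{equation}
\begin{enumerate}
\item Lemmas~\ref{lem:track} and~\ref{lem:cons} bound the tracking error and the distance to a common feasible point in terms of $D$.
\item Lemma~\ref{lem:desc} shows that each iteration dissipates a multiple of $D^2$, up to those errors.
\item Summed over time, the errors are of order $1+\sum\alpha^2+\sum\alpha D$, and the last sum is absorbed by $\sum D^2$. This gives Corollary~\ref{cor}, from which both theorems follow.
\end{enumerate}
The three lemmas and the corollary are proved in the Appendix.

\subsection{Preparatory Works}

Assumptions~\ref{a1}--\ref{a4} are in force throughout. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the time indices, the agent, or the point $u\in X^*$.

As in \cite{NO,NNN}, let $\mu_i(t)$ be the $i$-th entry of $\frac1NB(t:0)\mathbf 1$. By Lemma~\ref{lem:graph}, $\theta\le\mu_i(t)\le1$. The tracking error is
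\[
E(t)=\sum_i\|e_i(t)\|,\qquad e_i(t)=y_i(t)-\mu_i(t)\alpha(t)\sum_j\nabla f_j(x_j(t)).
\]
We also use the nonnegative quantities
\[
r(t)=\max_i\|x_i(t)-s(t)\|,\qquad q(t)=r(t)+f(s(t))-f^*,\qquad\varepsilon(t)=\alpha^2(t)+\alpha(t)r(t)+E(t).
\]

\begin{lemma}\label{lem:track}
The sequence $E(t)$ is bounded, and for all $t$,
\begin{equation}\label{track}
E(t+K)\le(1-\theta)E(t)+C\sum_{l=t}^{t+K-1}\big[\alpha(l)-\alpha(l+1)+\alpha(l)D(l)\big].
\end{equation}
\end{lemma}

It follows that $y_i(t)$ and $v_i(t)$ are bounded. Let $G$ bound every $\|\nabla g_i\|$ on a ball that contains $U_0$ and all $v_i(t)$.

\begin{lemma}\label{lem:cons}
Under Assumption~\ref{a5}, $r(t+K)\le C\sum_{l=t}^{t+K-1}D(l)$ for all $t$.
\end{lemma}

\begin{lemma}\label{lem:desc}
For all $u\in X^*$, $i$, and $t$,
\begin{equation}\label{desc}
\|x_i(t+1)-u\|^2+c\big[D_i^2(t)+\alpha(t)q(t)\big]\le\sum_jA_{ij}(t)\|x_j(t)-u\|^2+C\varepsilon(t).
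\end{equation}
\end{lemma}

\begin{corollary}\label{cor}
For all $u\in X^*$ and $0\le\tau\le T$,
\begin{equation}\label{key}
\frac1N\sum_i\|x_i(T+1)-u\|^2+c\sum_{t=\tau}^T\big[D^2(t)+\alpha(t)q(t)\big]\le\max_i\|x_i(\tau)-u\|^2+C\sum_{t=\tau}^T\varepsilon(t).
\end{equation}
Under Assumption~\ref{a5}, moreover,
\begin{equation}\label{sum}
\sum_{t=0}^T\big[\varepsilon(t)+\alpha(t)q(t)\big]\le C\Big(1+\sum_{t=0}^T\alpha^2(t)\Big).
\end{equation}
\end{corollary}

\subsection{Proof of Theorem~\ref{thm1}}

\begin{IEEEproof}
By \eqref{step} and \eqref{sum}, both $\sum\varepsilon(t)$ and $\sum\alpha(t)q(t)$ are finite. Since $\sum\alpha(t)=\infty$ and $X_0$ is compact, there are times $\tau_m\to\infty$ with $q(\tau_m)\to0$ and $s(\tau_m)\to s^*\in X_0$. By the definition of $q$, we have $s^*\in X^*$ and $x_i(\tau_m)\to s^*$ for every $i$. Taking $u=s^*$ and $\tau=\tau_m$ in \eqref{key} gives
\[
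\limsup_{T\to\infty}\frac1N\sum_i\|x_i(T)-s^*\|^2\le\max_i\|x_i(\tau_m)-s^*\|^2+C\sum_{t=\tau_m}^\infty\varepsilon(t).
\]
The right-hand side tends to zero as $m\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm2}}

\begin{IEEEproof}
By convexity of $f$ and of the norm, the left-hand side of \eqref{rate1} is at most $\sum_{l=0}^t\alpha(l)q(l)\big/\sum_{l=0}^t\alpha(l)$. Hence \eqref{sum} gives \eqref{rate1}. Since $f(\tilde s(t))\ge f^*$ and $f$ is $NM$-Lipschitz on $U_0$, \eqref{rate2} follows.
\end{IEEEproof}

\section{A Counterexample}\label{sec:ex}

This section proves Proposition~\ref{prop}(a). Two sets touch tangentially along a segment, and the objective draws the states alternately toward its two ends. Nonconvergent paths of a similar kind are known for other convex methods \cite{BP}.

\textbf{\textit{The data.}} Take $n=3$, $N=2$, the complete graph with all weights $1/2$, and
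\[
f_i(x)=-[x]_1,\qquad g_i\equiv-1,\qquad x_i(0)=0,\qquad\alpha(t)=(t+1)^{-3/5}.
\]
Let $X_1=[0,1]\times[-1,1]\times\{0\}$, and let $X_2$ be the closed convex hull of the points
\[
p_m=\big(2^{-m},\,(-1)^m,\,4^{-m}\big),\qquad m=0,1,2,\dots
\]
The set $X_2$ contains $(0,\pm1,0)$, and its points satisfy $[x]_3\ge[x]_1^2$. Thus $X=X_0=X^*=\{0\}\times[-1,1]\times\{0\}$ and $f^*=0$. Assumptions~\ref{a1}--\ref{a4} and \eqref{step} hold, with $\hat x=0$. Assumption~\ref{a5} fails, because $\dist(p_m,X_0)\ge2^{-m}$ while $\psi(p_m)=4^{-m}$.

By induction, $y_i(t)=-(\alpha(t),0,0)$. The algorithm therefore reads
\[
x_i(t+1)=P_{X_i}(v(t)),\qquad v(t)=z(t)+(\alpha(t),0,0),\qquad z(t)=\tfrac12\big(x_1(t)+x_2(t)\big).
\]
Put $\rho(t)=\|x_1(t+1)-x_2(t+1)\|$. For a point $p=(\delta,\pm1,\delta^2)\in X_2$, let $p'=(\delta,\pm1,0)\in X_1$ and $\bar p=(p+p')/2$. Apply \eqref{proj} to $(X_1,p')$ and to $(X_2,p)$, and take the average. Convexity and the parallelogram law give
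\[
\|z(t+1)-\bar p\|^2\le\|v(t)-\bar p\|^2-\|v(t)-z(t+1)\|^2+\tfrac14\big(\delta^4-\rho^2(t)\big).
\]
Substituting for $v(t)$ and dropping the term $-\|z(t)-z(t+1)\|^2$, we obtain
\begin{equation}\label{ex1}
\|z(t+1)-\bar p\|^2-\|z(t)-\bar p\|^2\le2\alpha(t)\big([z(t+1)]_1-\delta\big)+\tfrac14\big(\delta^4-\rho^2(t)\big).
\end{equation}

\textbf{\textit{The states do not converge.}} Take $p=p_m$, so that $\delta=2^{-m}$. Every $b\in X_2$ satisfies the affine inequality
\begin{equation}\label{ex2}
[b]_3-2\delta[b]_1+\delta^2\ge\tfrac18\delta^2\big(1-(-1)^m[b]_2\big).
\end{equation}
Indeed, both sides vanish at $p_m$, and at any other $p_j$ the left-hand side is $(2^{-j}-\delta)^2\ge\delta^2/4$.

Suppose that $b=x_2(t+1)$ has $(-1)^m[b]_2\le1/2$. Since $[b]_3\le\rho(t)$ and $2[z(t+1)]_1\le2[b]_1+\rho(t)$, \eqref{ex2} gives
\[
2\big([z(t+1)]_1-\delta\big)\le\frac{1+\delta}{\delta}\rho(t)-\frac{17}{16}\delta.
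\]
Write $\alpha(t)=\lambda\delta^3$. Maximizing over $\rho(t)$ bounds the right-hand side of \eqref{ex1} by
\[
\delta^4\Big[\lambda^2(1+\delta)^2-\tfrac{17}{16}\lambda+\tfrac14\Big].
\]
At $\delta=0$ the bracket equals $(\lambda-\frac12)(\lambda-\frac9{16})-\frac1{32}$. For large $m$ it is therefore at most $-\frac1{64}$ whenever $\frac12\le\lambda\le\frac9{16}$.

The times with $\lambda$ in this range form the interval
\[
I_m=\big\{t:\ (16/9)^{5/3}\delta^{-5}\le t+1\le2^{5/3}\delta^{-5}\big\},
\]
which contains at least $\delta^{-5}/2$ integers for large $m$. If $(-1)^m[x_2(t+1)]_2\le1/2$ held throughout $I_m$, then $\|z(t)-\bar p\|^2$ would fall by at least $2^m/128$. For large $m$ this exceeds $\diam(U)^2$, which is impossible. Hence $[x_2(t)]_2$ is above $1/2$ infinitely often and below $-1/2$ infinitely often.

\textbf{\textit{The rate bound fails.}} Suppose that \eqref{rate2} held for both agents. Since $[x_i(t)]_1\ge0$, $\sum\alpha^2(t)<\infty$, and $\alpha(t)\le2\alpha(t+1)$, it would give $\sum_t\alpha(t)[z(t+1)]_1<\infty$. Then \eqref{ex1} with $\delta=0$ would show that $\rho(t)\to0$ and that both sequences $\|z(t)-(0,\pm1,0)\|^2$ converge. Subtracting them shows that $[z(t)]_2$ would converge, and so would $[x_2(t)]_2$. This contradicts the preceding paragraph.\hfill$\blacksquare$

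\section{Conclusion}\label{sec:con}

The convergence and rate theorems of \cite{LYWZ} have been derived from one dissipation estimate, by keeping the variance term of the averaging step. Constraint regularity enters only in Lemma~\ref{lem:cons}. Without it the states still approach the solution set, but they may oscillate along it.

\section*{Appendix}

\begin{IEEEproof}[\textbf{Proof of Lemma~\ref{lem:track}}]
Let $\Delta_i(t)=\alpha(t+1)\nabla f_i(x_i(t+1))-\alpha(t)\nabla f_i(x_i(t))$. The self-loop at $i$ gives $\|x_i(t+1)-x_i(t)\|\le D(t)$, so
\[
\|\Delta_i(t)\|\le M\big(\alpha(t)-\alpha(t+1)\big)+L\alpha(t)D(t).
\]
From \eqref{algy} and $\mu_i(t+1)=\sum_jB_{ij}(t)\mu_j(t)$,
\begin{equation}\label{erec}
e_i(t+1)=\sum_jB_{ij}(t)e_j(t)+\Delta_i(t)-\mu_i(t+1)\sum_j\Delta_j(t).
\end{equation}
Summing over $i$ shows that $\sum_ie_i(t)=\sum_ie_i(0)=0$. As in Doeblin's classical argument, we may therefore subtract $\theta$ from every entry of $B(t+K:t)$ without changing its action on $(e_j(t))_j$. By Lemma~\ref{lem:graph}(a), the resulting matrix is nonnegative, and its column sums are at most $1-\theta$. Also, a column stochastic matrix does not increase the norm $\sum_i\|e_i\|$. Applying \eqref{erec} $K$ times thus gives
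\[
E(t+K)\le(1-\theta)E(t)+2\sum_{l=t}^{t+K-1}\sum_i\|\Delta_i(l)\|,
\]
which proves \eqref{track}. Since the states lie in $U_0$, the residual $D$ is bounded. So \eqref{track} yields
\begin{equation}\label{ebd}
E(t+K)\le(1-\theta)E(t)+C\alpha(t),
\end{equation}
and $E$ is bounded.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma~\ref{lem:cons}}]
Put $w=\sum_{l=t}^{t+K-1}D(l)$ and $\bar x=\bar x(t+K)\in U$. The triangle inequality along the chains of Lemma~\ref{lem:graph}(a) places every $x_i(t+K)$, and hence $\bar x$, within $w$ of $x_1(t)$. Thus $\|x_i(t+K)-\bar x\|\le2w$. Since $x_i(t+K)\in X_i$ and $g_i^+(x_i(t+K))\le w$, we get $\psi(\bar x)\le(2+2G)w$. By Assumption~\ref{a5}, $r(t+K)\le2w+\dist(\bar x,X_0)\le Cw$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma~\ref{lem:desc}}]
We omit the argument $t$ and write $x_i'=x_i(t+1)$ and $\phi_i=x_i'-v_i+\beta k_i$. Combine Lemma~\ref{lem:polyak} with the identities
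\begin{align*}
\|v_i-u\|^2&=\|z_i-u\|^2+2y_i^T(u-z_i)+\|y_i\|^2,\\
\|z_i-u\|^2&=\sum_jA_{ij}\|x_j-u\|^2-\sum_jA_{ij}\|x_j-z_i\|^2,
\end{align*}
and add $\|y_i\|^2$ to both sides. The result is
\begin{equation}\label{raw}
\|x_i'-u\|^2+Q_i\le\sum_jA_{ij}\|x_j-u\|^2+2y_i^T(u-z_i)+2\|y_i\|^2,
\end{equation}
where
\[
Q_i=\|\phi_i\|^2+\beta(2-\beta)\|k_i\|^2+\|y_i\|^2+\sum_jA_{ij}\|x_j-z_i\|^2.
\]

We first compare $Q_i$ with the residual. Let $(i,j)\in\mathcal E(t)$. Since $g_i^+(v_i)=\|\nabla g_i(v_i)\|\,\|k_i\|$, we have
\[
x_i'-x_j=\phi_i-\beta k_i-y_i+(z_i-x_j),\qquad g_i^+(x_i')\le G\|k_i\|+G\|\phi_i-\beta k_i\|.
\]
Each of $\phi_i$, $k_i$, $y_i$, and $z_i-x_j$ has norm at most $C\sqrt{Q_i}$, the last because $A_{ij}\ge a$. Hence $Q_i\ge cD_i^2$.

It remains to bound the last two terms of \eqref{raw}. Write $y_i=\mu_i\alpha h+e_i$ with $h=\sum_j\nabla f_j(x_j)$. We have $\|h-\nabla f(s)\|\le NLr$ and $\|z_i-s\|\le r$, and $u$, $z_i$, $s$ lie in $U_0$. By convexity of $f$,
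\[
h^T(u-z_i)\le\nabla f(s)^T(u-s)+Cr\le f^*-f(s)+Cr=-q+(C+1)r.
\]
Since $\theta\le\mu_i\le1$, $q\ge0$, and $E$ is bounded, it follows that
\[
y_i^T(u-z_i)\le-\theta\alpha q+C(\alpha r+E),\qquad\|y_i\|^2\le2(NM\alpha)^2+2E^2\le C(\alpha^2+E).
\]
Substituting these bounds into \eqref{raw} gives \eqref{desc}.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Corollary~\ref{cor}}]
Fix $T$, and for $t\le T+1$ let $\pi_i(t)$ be the $i$-th entry of $\frac1N\mathbf 1^TA(T+1:t)$. These weights sum to one and satisfy
\[
\pi_i(T+1)=\frac1N,\qquad\sum_i\pi_i(t+1)A_{ij}(t)=\pi_j(t),\qquad\pi_i(t)\ge\theta,
\]
the last by Lemma~\ref{lem:graph}(b). Multiply \eqref{desc} by $\pi_i(t+1)$ and sum over $i$ and over $t=\tau,\dots,T$. The weighted squared distances telescope, which gives \eqref{key}.

Now let Assumption~\ref{a5} hold. Sum \eqref{track} over $0\le t\le T-K$. Do the same with Lemma~\ref{lem:cons} after multiplying it by $\alpha(t+K)$, which is at most $\alpha(l)$ for $l<t+K$. Each index $l$ occurs at most $K$ times, and the first $K$ values of $E$ and $\alpha r$ contribute a constant. Therefore
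\begin{equation}\label{sums}
\theta\sum_{t=0}^TE(t)\le C+C\sum_{t=0}^T\alpha(t)D(t),\qquad\sum_{t=0}^T\alpha(t)r(t)\le C+C\sum_{t=0}^T\alpha(t)D(t).
\end{equation}
Put $S=1+\sum_{t=0}^T\alpha^2(t)$ and $W=\sum_{t=0}^T[D^2(t)+\alpha(t)q(t)+\varepsilon(t)]$. By \eqref{key} with $\tau=0$, then \eqref{sums}, and then the Cauchy--Schwarz inequality,
\[
W\le C\Big(1+\sum_{t=0}^T\varepsilon(t)\Big)\le C\Big(S+\sum_{t=0}^T\alpha(t)D(t)\Big)\le C\big(S+\sqrt{SW}\big).
\]
Hence $W\le CS$, which proves \eqref{sum}.
\end{IEEEproof}

This completes the proofs of Theorems~\ref{thm1} and~\ref{thm2}. The remaining proof concerns the case without Assumption~\ref{a5}. Its choice of a last good time is a device from hierarchical minimization; see, e.g., \cite{Dempe}.

\begin{IEEEproof}[\textbf{Proof of Proposition~\ref{prop}(b)}]
Fix $\eta>0$. The function $\psi$ is continuous and positive on the compact set $\{x\in U:\dist(x,X_0)\ge\eta\}$. So $\dist(x,X_0)\le\eta+R_\eta\psi(x)$ on $U$ for some $R_\eta$, and the proof of Lemma~\ref{lem:cons} gives
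\[
r(t+K)\le\eta+C_\eta\sum_{l=t}^{t+K-1}D(l).
\]
Also, $E(t)\to0$ by \eqref{ebd}. Repeating the summations in \eqref{sums} from time $\tau$ gives
\[
\sum_{t=\tau}^T\varepsilon(t)\le o(1)+\eta\sum_{t=\tau}^T\alpha(t)+C_\eta\sum_{t=\tau}^T\alpha(t)D(t),
\]
where $o(1)$ tends to zero as $\tau\to\infty$, uniformly in $T$. From now on, $c$ and $C$ are the constants in \eqref{key}, which do not depend on $\eta$. Insert the last bound into \eqref{key}, and use $CC_\eta\alpha D\le cD^2+C_\eta'\alpha^2$ together with \eqref{step}. Uniformly in $u\in X^*$ and $T\ge\tau$, we obtain
\[
\frac1N\sum_i\|x_i(T+1)-u\|^2+\sum_{t=\tau}^T\alpha(t)\big(cq(t)-C\eta\big)\le\max_i\|x_i(\tau)-u\|^2+o(1).
\]

Call $t$ \emph{good} if $cq(t)\le2C\eta$. Since $\sum\alpha(t)=\infty$, this inequality forces infinitely many good times. For large $T$, let $\tau$ be the last good time not exceeding $T$. Then $\tau\to\infty$ with $T$, and the sum over $t$ is at least $-C\eta\alpha(\tau)$. Choosing $u=P_{X^*}(s(\tau))$ yields
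\[
\limsup_{T\to\infty}\,\min_{u\in X^*}\frac1N\sum_i\|x_i(T)-u\|^2\le\sup_{\tau\text{ good}}\big(r(\tau)+\dist(s(\tau),X^*)\big)^2 .
\]
At good times, both $r(\tau)$ and $f(s(\tau))-f^*$ are at most $2C\eta/c$. Since $X_0$ is compact and $f$ is continuous, the right-hand side tends to zero as $\eta\to0$.
\end{IEEEproof}

\end{document}
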